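# ON THE CONTINUITY OF THE CERTIFICATES IN FARKAS-TYPE RESULTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ and Wanka certify an inequality $h\le f$ between convex functions on a convex subset of $\mathbb R^n$ by a family of dual vectors indexed by $u\in\mathbb R^n$. We ask whether this family can be chosen continuous in $u$. For lower semicontinuous convex data with a compact ground set, and almost every feasible perturbation of the constraints, it can be chosen continuous outside a set of zero $(n-2)$-dimensional Hausdorff measure, and of class $W^{1,2}_{loc}$ if $f$ is strongly convex. It is then continuous everywhere if $n\le3$ and, for the extended Fenchel-type dual with real-valued differentiable $f$, if $n\le4$. All these exponents and dimension bounds are sharp. We also show that Schneider's theorem on convex bodies in exceptional relative position holds with translations in place of rigid motions if and only if $n\le4$.

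**Key words.** Farkas-type results, conjugate duality, continuous selections, generic uniqueness, Hausdorff measure

**AMS subject classifications.** 49N15, 90C25, 90C31, 52A20

## 1. Introduction

A Farkas-type result replaces an implication between convex inequalities by the existence of a dual certificate. When the consequence involves a difference of convex functions, a whole family of certificates is needed. Extending work of Jeyakumar [10], Boţ and Wanka [3, Theorem 5.8] showed, under relative interior assumptions, that $h\le f$ holds on the intersection of two convex sets $G,X\subseteq\mathbb R^n$ if and only if

$$\forall u\in\mathbb R^n\ \exists p_1^u,p_2^u:\quad f^*(u+p_1^u+p_2^u)+\sigma_G(-p_1^u)+\sigma_X(-p_2^u)\le h^*(u).\tag{1.1}$$

Later research has weakened the assumptions under which certificates exist (see, for example, [4], [17]). Our question is whether (1.1) can be witnessed by a *continuous* map $u\mapsto(p_1^u,p_2^u)$.

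Special data can force jumps, so we perturb the constraints, by translations or shifts of the right-hand sides, and discard a null set of perturbations. Since convex functions are differentiable almost everywhere, the dual solution is then unique for almost every $u$. Continuity, however, concerns all $u$ at once. We prove that for any proper, lower semicontinuous, convex perturbation function, and almost every perturbation, nonuniqueness is confined to an $\mathcal H^{n-2}$-null set of the $u$ for which the primal problem is solvable. For a compact ground set, the structure of the duals in [3] makes this set empty when $n\le3$. For (1.1) with real-valued differentiable $f$ it is empty when $n\le4$. In higher dimensions it can have Hausdorff dimension $n-2$ for an open set of perturbations.

Generic uniqueness of multipliers is known for sufficiently smooth constraints [18], for semialgebraic data [5], and for conic problems with a generic objective [11]. Continuous decompositions in Minkowski sums are studied in [1]. For arbitrary convex bodies, the closest result is due to Schneider [16]: after almost every *rigid motion* of one of two bodies, the linear hulls of their normal cones meet trivially at every common point. For translations, common or opposite normals are known to be exceptional (see [9]). To our knowledge, the translative version of the full statement has not been settled.

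Several of our tools have a history. Representing the kinks of a convex function through a difference of marginal functions goes back to Zajíček [20]. Pavlica and Zajíček [12], [13] related segments in convex surfaces to critical points of differences of convex functions, and the case $n\le2$ of Theorem 3.2 is close to their work. Our examples use a function of Whitney's type [19]. Failure of Sard's theorem is also a known obstacle in translative integral geometry of nonconvex sets (see [14]).

Section 2 collects notation and auxiliary results, and Section 3 treats a general perturbation function. Sections 4 and 5 give the Farkas-type results for finitely and infinitely many constraints, respectively. Section 6 proves sharpness.

## 2. Notation and preliminaries

We write $\delta_X$, $\sigma_X$ and $N_X(x)$ for the indicator function, support function and normal cone of a convex set $X$. The conjugate of $f$ is $f^*$, and $f_X^*=(f+\delta_X)^*$. Linear hull, interior and relative interior are denoted by $lin$, $int$ and $ri$. A *closed convex* function is proper, lower semicontinuous and convex. "Almost every" refers to Lebesgue measure.

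Put $s=\max\{n-2,0\}$. A subset of a Euclidean space is *thin* if its Hausdorff measure $\mathcal H^s$ is zero. Lipschitz images and countable unions of thin sets are thin. A thin set is empty if $n\le2$, contains no segment if $n\le3$, and contains no two-dimensional convex set if $n\le4$.

The content $\mathcal H^s_\infty$, defined by open covers of unrestricted diameter, has the same null sets as $\mathcal H^s$. For a compact set $K$ with sections $K_y$, the function $y\mapsto\mathcal H^s_\infty(K_y)$ is upper semicontinuous, because an open cover of $K_y$ also covers all nearby sections. Hence, for a $\sigma$-compact set $Z$, the set of $y$ for which $Z_y$ is not thin is Borel.

The next lemma is a known case of the Dubovitskiĭ–Sard theorem (see [2], [8]). We include its short proof.

**Lemma 2.1.** *If $w:\mathbb R^n\to\mathbb R$ has a Lipschitz gradient, then $\{z:w(z)=b,\ \nabla w(z)=0\}$ is thin for almost every $b\in\mathbb R$.*

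*Proof.* Let $E$ be the set of critical points in a fixed closed ball. Partition $\mathbb R^n$ into cubes of side $\varepsilon\le1$. Put $\omega_\varepsilon=\varepsilon^{-2}\operatorname{osc}_Qw$ on each cube $Q$ meeting $E$, and $\omega_\varepsilon=0$ elsewhere. These functions are uniformly bounded and vanish outside a fixed ball.

As $\varepsilon\to0$, they tend to zero off $E$. They also tend to zero almost everywhere on $E$, since the Lipschitz map $\nabla w$ has derivative zero at almost every point of its zero set. Cover $E\cap w^{-1}(b)$ by the cubes $Q$ that meet $E$ and satisfy $b\in w(Q)$. Dominated convergence gives

$$\int\mathcal H^s_\infty\big(E\cap w^{-1}(b)\big)\,db\le c\sum_{Q\cap E\ne\emptyset}\varepsilon^s\operatorname{osc}_Qw=c\,\varepsilon^{s+2-n}\int\omega_\varepsilon\to0.\qquad\square$$

**Theorem 2.2** (Ewald, Larman and Rogers [6]). *The unit vectors parallel to segments in the boundary of a convex body in $\mathbb R^{n+1}$ form a set of $\sigma$-finite $\mathcal H^{n-1}$-measure.*

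## 3. The dual problem of a perturbation function

Let $\Phi:\mathbb R^n\times\mathbb R^k\to\overline{\mathbb R}$ be closed convex. We consider

$$(P_{u,y})\quad V(u,y)=\inf_x\{\Phi(x,y)-u^Tx\},\qquad\qquad(D_{u,y})\quad\sup_v\{v^Ty-\Phi^*(u,v)\}.$$

Let $Y$ be the projection of $dom\,\Phi$ onto the $y$-space and $U$ the projection of $dom\,\Phi^*$ onto the $u$-space. As $Y$ is convex, almost all of its points are interior.

Denote the solution set of $(D_{u,y})$ by $S(u,y)$. For fixed $y$, a *selection* is a map $u\mapsto v^u\in S(u,y)$ on $U$. By the Young–Fenchel inequality,

$$S(u,y)=\{v:(u,v)\in\partial\Phi(x,y)\}\quad\text{for every $x$ for which the right-hand side is nonempty.}\tag{3.1}$$

**Lemma 3.1.** *Let $y\in int\,Y$.*

(a) *For $u\in U$, the set $S(u,y)=\partial_yV(u,y)$ is nonempty and compact, and the optimal values of the two problems agree.*

(b) *For $u\in int\,U$, an $x$ as in (3.1) exists. If $S(u,y)$ is a singleton, every selection is continuous at $u$.*

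(c) *If $U=\mathbb R^n$ and $u\mapsto v^u$ is a selection, then a closed convex $h$ satisfies $h\le\Phi(\cdot,y)$ if and only if $\Phi^*(u,v^u)-y^Tv^u\le h^*(u)$ for all $u$.*

*Proof.* For $u\in U$, the convex function $V(u,\cdot)$ is proper, with domain $Y$ and conjugate $\Phi^*(u,\cdot)$. So (a) follows from [15, Theorems 23.4 and 23.5].

For $u\in int\,U$, the function $\Phi(\cdot,y)^*=-V(\cdot,y)$ is finite near $u$. Any of its subgradients at $u$ solves $(P_{u,y})$, which together with (a) gives the required $x$. If $u_j\to u$, then $V(u_j,\cdot)\to V(u,\cdot)$ pointwise on $int\,Y$. The continuity assertion therefore follows from [15, Theorem 24.5].

In (c), the left-hand side of the last inequality equals $\Phi(\cdot,y)^*(u)$, and conjugation reverses the order of closed convex functions. □

Nonuniqueness is recorded by the set

$$Z_y=\{(x,u):\ (u,v),(u,v')\in\partial\Phi(x,y)\text{ for some }v\ne v'\}.$$

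**Theorem 3.2.** *For almost every $y\in\mathbb R^k$, the set $Z_y$ is thin. Consequently, for almost every $y\in Y$ and all $u\in int\,U$ outside a thin set, $(D_{u,y})$ has exactly one solution and every selection is continuous at $u$.*

*Proof.* We first reduce to $k=1$. Let $Z^j_y$ be defined like $Z_y$, with the requirement $v_j\ne v_j'$. The set $\{(x,u,y):(x,u)\in Z_y^j\}$ is $\sigma$-compact, since $\partial\Phi$ has closed graph. Thus the set of $y$ for which $Z_y^j$ is not thin is Borel. By Fubini's theorem it suffices to show that this set meets each line parallel to the $j$th axis in a null set. Fixing the other coordinates of $y$ leaves a function of $(x,y_j)$ that is closed convex or identically $+\infty$. The vectors $(u,v_j)$ and $(u,v'_j)$ are subgradients of it. We may therefore assume $k=1$.

Let $R$ be the set of rationals $r$ such that $(u,r)$ is a subgradient of $\Phi$ at some point, for some $u$. For $r\in R$ define

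$$\psi_r(z)=\inf_{x,y}\Big\{\Phi(x,y)-ry+\tfrac12\|z-x\|^2\Big\}.$$

This is the Moreau envelope of $x\mapsto\inf_y\{\Phi(x,y)-ry\}$. That function is convex, has an affine minorant, and is not identically $+\infty$. Hence $\psi_r$ is finite and has a $1$-Lipschitz gradient.

Suppose that $(u,r)\in\partial\Phi(x,y)$, and put $z=x+u$. By the subgradient inequality, the infimum defining $\psi_r(z)$ is attained at $(x,y)$. Therefore

$$\psi_r(z)=\Phi(x,y)-ry+\tfrac12\|u\|^2,\qquad\nabla\psi_r(z)=u.\tag{3.2}$$

The second identity holds because $\Phi(x,y)-ry+\frac12\|\cdot-x\|^2$ majorizes $\psi_r$ and touches it at $z$.

For $r<r'$ in $R$, put

$$w_{r,r'}=\frac{\psi_r-\psi_{r'}}{r'-r}.$$

Let $(x,u)\in Z_y$. Since $\partial\Phi(x,y)$ is convex, it contains $(u,r)$ and $(u,r')$ for some rationals $r<r'$. At $z=x+u$, formula (3.2) gives

$$w_{r,r'}(z)=y,\qquad\nabla w_{r,r'}(z)=0,\qquad(x,u)=\big(z-\nabla\psi_r(z),\nabla\psi_r(z)\big).$$

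Thus $Z_y$ is covered by Lipschitz images of the critical sets at level $y$ of the countably many functions $w_{r,r'}$. By Lemma 2.1 it is thin for almost every $y$.

The second assertion follows by projecting $Z_y$ onto the $u$-space and applying Lemma 3.1. □

**Theorem 3.3.** *Suppose that $\Phi(x,y)-\frac\kappa2\|x\|^2$ is convex for some $\kappa>0$. Then $U=\mathbb R^n$ and, for almost every $y\in Y$, every selection belongs to $W^{1,2}_{loc}(\mathbb R^n;\mathbb R^k)$.*

*Proof.* The function $\Phi_0=\Phi-\frac\kappa2\|x\|^2$ has an affine minorant, so $U=\mathbb R^n$. The function

$$\Psi(u,y)=V(u,y)+\tfrac1{2\kappa}\|u\|^2=\inf_x\Big\{\Phi_0(x,y)+\tfrac\kappa2\|x-u/\kappa\|^2\Big\}$$

is finite and jointly convex on $\mathbb R^n\times int\,Y$, while $V$ is concave in $u$. The Hessian of a mollification $\Psi_\varepsilon$ is therefore positive semidefinite, with $uu$-block at most $\kappa^{-1}I$. The Cauchy–Schwarz inequality gives

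$$\|\nabla_u\partial_{y_j}\Psi_\varepsilon\|^2\le\kappa^{-1}\partial_{y_j}^2\Psi_\varepsilon .$$

On a compact box in $\mathbb R^n\times int\,Y$, the integral of the right-hand side is bounded as $\varepsilon\to0$, because $\Psi$ is locally Lipschitz. Hence the distribution $\nabla_u\partial_{y_j}\Psi$ lies in $L^2_{loc}$. By Fubini's theorem, $\partial_{y_j}\Psi(\cdot,y)\in W^{1,2}_{loc}$ for almost every $y\in Y$. By Lemma 3.1(a), this function agrees almost everywhere with the $j$th component of any selection. □

*Remark 3.4.* The null set of perturbations cannot be omitted. The function $\Phi(x,y)=5x^2+\max\{0,\sin^3x-y\}$ is convex. For $u\neq 0$ near zero, $S(u,0)$ equals $\{0\}$ if $u<0$ and $\{-1\}$ if $u>0$.

## 4. Continuous certificates for finitely many constraints

Let $f$ be closed convex, let $X\subseteq\mathbb R^n$ be nonempty, compact and convex, and let $g:\mathbb R^n\to\mathbb R^m$ have convex components. For $(y,z)\in\mathbb R^n\times\mathbb R^m$ put

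$$\tilde X=X+y,\qquad\tilde g(x)=g(x-y)-z,\qquad\tilde C=\{x\in\tilde X:\tilde g(x)\leqq0\}.$$

Up to a linear change of variables, $\Phi(x,y,z)=f(x)+\delta_{\tilde C}(x)$ is the perturbation function of [3, Section 3]. Its conjugate is

$$\Phi^*(u,p,-q)=f^*(u+p)+(q^Tg)^*_X(-p)$$

for $q\geqq0$, and $+\infty$ otherwise. Thus $U=\mathbb R^n$, and we obtain the Fenchel-Lagrange dual

$$(D_{FL})\quad\sup_{p\in\mathbb R^n,\ q\geqq0}\big\{-f^*(u+p)-(q^T\tilde g)^*_{\tilde X}(-p)\big\}.$$

**Theorem 4.1.** *For almost every $(y,z)$ with $\tilde C\cap dom\,f\ne\emptyset$ there is a map $u\mapsto(p^u,q^u)\in\mathbb R^n\times\mathbb R^m_+$ such that, for every closed convex $h$, the following statements are equivalent:*

(i) $x\in\tilde X,\ \tilde g(x)\leqq0\ \Rightarrow\ h(x)\le f(x)$.

(ii) $f^*(u+p^u)+\big((q^u)^T\tilde g\big)^*_{\tilde X}(-p^u)\le h^*(u)$ *for all $u\in\mathbb R^n$.*

*The map is continuous at every point outside a thin set, and everywhere if $n\le3$. If $f$ is strongly convex, it is of class $W^{1,2}_{loc}$.*

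*Proof.* Take any selection of solutions of $(D_{FL})$. Lemma 3.1 and Theorems 3.2 and 3.3 give everything except the assertion for $n\le3$. For this it suffices to show that, when $(y,z)\in int\,Y$, a nonempty $Z_{(y,z)}$ contains a segment.

The Young–Fenchel equality shows that $(u,p,-q)\in\partial\Phi(x,y,z)$ exactly when $x\in\tilde C$, $u+p\in\partial f(x)$, and $(p,q)$ belongs to the convex cone

$$\Lambda(x)=\{(p,q):q\geqq0,\ \ p^T(x'-x)+q^T\tilde g(x')\ge0\ \ \forall x'\in\tilde X\}.\tag{4.1}$$

Suppose that two different pairs $(p,q)$ and $(p',q')$ satisfy these conditions for the same $(x,u)$.

If $p\ne p'$, then $(p,q)$ and the midpoint of the two pairs both satisfy them for $u+\tau(p'-p)$, $0\le\tau\le\frac12$. This gives a segment in $Z_{(y,z)}$.

If $p=p'\ne0$, then $\tau(p,q)$ and $\tau(p,q')$ both satisfy them for $u+(1-\tau)p$, $\tau>0$. This again gives a segment.

If $p=p'=0$, we may assume $q\ne0$. All pairs $(0,\tau q)$ with $\tau>0$ then solve $(D_{FL})$, contrary to the compactness in Lemma 3.1(a). □

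## 5. Continuous certificates for infinitely many constraints

We begin with a geometric result. Call a common point $x$ of closed convex sets $A_1,\dots,A_m$ *exceptional* if the sum of the subspaces $lin\,N_{A_i}(x)$ is not direct. For $m=2$ this is the notion used in [16].

**Theorem 5.1.** *Let $X_1,\dots,X_m\subseteq\mathbb R^n$ be nonempty, closed and convex. For almost every $(y_1,\dots,y_m)$, the exceptional points of $X_1+y_1,\dots,X_m+y_m$ form an $\mathcal H^{\max\{n-4,0\}}$-null set. In particular, there are none if $n\le4$.*

*Proof.* Let $\Phi(x,y)=\sum_i\delta_{X_i}(x-y_i)$ and write $N_i=N_{X_i+y_i}(x)$. At a common point $x$, we have $(u,p_1,\dots,p_m)\in\partial\Phi(x,y)$ exactly when $-p_i\in N_i$ for all $i$ and $u=-\sum_ip_i$.

Let $x$ be exceptional, and choose $e_i\in lin\,N_i$, not all zero, with $\sum_ie_i=0$. If $a_i\in ri\,N_i$, then $a_i+\varepsilon e_i\in N_i$ for small $\varepsilon$, and both families have the same sum. Hence

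$$\{x\}\times\sum_iri\,N_i\subseteq Z_y.$$

The convex set on the left has the dimension of $\sum_ilin\,N_i$.

Consider first the points where this dimension is at least two, and let $y$ be such that $Z_y$ is thin. If $n\le4$, there are no such points. If $n>4$, Eilenberg's inequality [7, 2.10.25] gives

$$\int^*\mathcal H^2\big(\{u:(x,u)\in Z_y\}\big)\,d\mathcal H^{n-4}(x)\le c\,\mathcal H^{n-2}(Z_y)=0,$$

so these points form an $\mathcal H^{n-4}$-null set.

It remains to exclude dimension one for almost every $y$. In that case there are $i\ne j$ and a unit vector $e\in N_i$ such that $e$ or $-e$ lies in $N_j$. Put $x_i=x-y_i$ and $x_j=x-y_j$, so that $y_i-y_j=x_j-x_i$.

If $-e\in N_j$, this difference lies in the boundary of the convex set $X_j-X_i$, which is a null set.

If $e\in N_j$, let $\mathbb B$ be the closed unit ball and choose an integer $\rho\ge\|x_i\|,\|x_j\|$. Let $K_\rho$ be the convex hull of

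$$\big((X_i\cap\rho\mathbb B)+\mathbb B\big)\times\{0\}\quad\text{and}\quad\big((X_j\cap\rho\mathbb B)+\mathbb B\big)\times\{1\}.$$

The linear functional $(e,e^T(x_i-x_j))$ attains its maximum over $K_\rho$ at both $(x_i+e,0)$ and $(x_j+e,1)$. Thus $(y_i-y_j,1)$ is parallel to a segment in the boundary of one of the countably many bodies $K_\rho$. By Theorem 2.2, $y_i-y_j$ again lies in a fixed null set. □

Now let $I$ be any index set, let $g_i:\mathbb R^n\to\mathbb R$ be convex for $i\in I$, and assume that $G=\{x:g_i(x)\le0\ \forall i\in I\}$ is nonempty. Let $f$ and $X$ be as in Section 4, and put $\tilde G=G+y_1$ and $\tilde X=X+y_2$.

The perturbation function $\Phi(x,y_1,y_2)=f(x)+\delta_{\tilde G}(x)+\delta_{\tilde X}(x)$ has $U=\mathbb R^n$. It produces the extended Fenchel-type dual

$$(D_F)\quad\sup_{p_1,p_2}\big\{-f^*(u+p_1+p_2)-\sigma_{\tilde G}(-p_1)-\sigma_{\tilde X}(-p_2)\big\}.$$

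The relation $(u,p_1,p_2)\in\partial\Phi(x,y_1,y_2)$ means that

$$-p_1\in N_{\tilde G}(x),\qquad-p_2\in N_{\tilde X}(x),\qquad u+p_1+p_2\in\partial f(x).\tag{5.1}$$

**Theorem 5.2.** *For almost every $(y_1,y_2)$ with $\tilde G\cap\tilde X\cap dom\,f\ne\emptyset$ there is a map $u\mapsto(p_1^u,p_2^u)$ such that, for every closed convex $h$, the following statements are equivalent:*

(i) $x\in\tilde X,\ g_i(x-y_1)\le0\ \forall i\in I\ \Rightarrow\ h(x)\le f(x)$.

(ii) $f^*(u+p_1^u+p_2^u)+\sigma_{\tilde G}(-p_1^u)+\sigma_{\tilde X}(-p_2^u)\le h^*(u)$ *for all $u\in\mathbb R^n$.*

*The map is continuous at every point outside a thin set. It is continuous everywhere if $n\le3$, or if $n=4$ and $f$ is real-valued and differentiable. If $f$ is strongly convex, it is of class $W^{1,2}_{loc}$.*

*Proof.* By Section 3, only continuity everywhere remains to be shown. Suppose that (5.1) has two solutions $(p_1,p_2)$ and $(p_1',p_2')$, say with $e=p_1'-p_1\ne0$. Take the first solution and the midpoint of the two, and add $\tau e$ to the first component of each. For $0\le\tau\le\frac12$ this gives two different solutions of (5.1) with $u-\tau e$ in place of $u$. So $Z_{(y_1,y_2)}$ contains a segment. For $n\le3$, Theorem 3.2 excludes this for almost every perturbation.

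If $f$ is differentiable, (5.1) prescribes the sum $p_1+p_2$. For $n=4$, Theorem 5.1 shows that for almost every perturbation this sum determines both summands. In either case $(D_F)$ has exactly one solution for every $u$, and Lemma 3.1(b) applies. □

## 6. Sharpness of the results

All our examples come from one function.

**Lemma 6.1.** *Let $d\ge3$. There is a compactly supported $w\in C^2(\mathbb R^d)$ such that, for every $b\in[0,1]$, there are open sets $O_b^-,O_b^+\subseteq[0,1]^d$ and a set $\Gamma_b\subseteq[0,1]^d$ with the following properties.*

(a) *$\nabla w=0$ on $O_b^-\cup O_b^+$, while $w<b$ on $O_b^-$ and $w>b$ on $O_b^+$.*

(b) *$\Gamma_b$ has Hausdorff dimension at least $d-2$ and lies in the closures of both $O_b^-$ and $O_b^+$.*

(c) *No function equal to $0$ on $O_b^-$ and to $1$ on $O_b^+$ belongs to $W^{1,\gamma}_{loc}(\mathbb R^d)$ for any $\gamma>2$.*

*Proof.* Put $\ell_0=\beta_0=1$ and, for $j\ge1$,

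$$L_j=2^{j+5},\quad B_j=32L_j^2,\quad K_j=\frac{L_j^{d-2}}{64},\quad\ell_j=\frac{\ell_{j-1}}{2L_j},\quad\beta_j=\frac{\beta_{j-1}}{B_j}.$$

Start with $[0,1]^d$ as the only *ordinary* cube of generation $0$. Divide each ordinary cube of generation $j-1$ into $L_j^d$ equal cells. In each cell take the concentric closed cube of half the side, which is $\ell_j$. Among the children of each parent, choose and label cubes as follows:

- $B_jK_j=L_j^d/2$ children are ordinary, and each label $0,\dots,B_j-1$ is used for $K_j$ of them;
- one further child is *low* and has label $-1$;
- one further child is *high* and has label $B_j+1$.

Discard the other children. Only ordinary cubes are subdivided again.

For a labelled cube $Q$, let $a(Q)$ be its label. Let $\theta_Q$ be a rescaled copy of a fixed smooth function, equal to $1$ on $Q$ and supported in the interior of its cell. Define

$$w=\sum_{j\ge1}\beta_j\sum_{Q\text{ of generation }j}a(Q)\theta_Q.$$

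The $C^2$-norm of the $j$th term is at most $c\,\beta_{j-1}\ell_j^{-2}$. Consecutive bounds have ratio $(2L_{j+1})^2/B_j=\frac12$, so $w\in C^2$.

Write $b=\sum_ja_j\beta_j$ with integers $0\le a_j<B_j$. Let $\mathcal Q_j$ consist of the ordinary cubes of generation $j$ whose successive labels are $a_1,\dots,a_j$. Put $\Gamma_b=\bigcap_j\bigcup\mathcal Q_j$. Let $O_b^-$ and $O_b^+$ be the unions of the interiors of the low and high children, respectively, of the members of all families $\mathcal Q_j$.

On the low and high children of a member of $\mathcal Q_{j-1}$, the function $w$ is constant, with values

$$\sum_{i<j}a_i\beta_i-\beta_j<b\qquad\text{and}\qquad\sum_{i<j}a_i\beta_i+\beta_{j-1}+\beta_j>b.$$

This proves (a) and the assertion about closures in (b).

Since $\log_2(1/\ell_j)=j^2/2+O(j)$ and $\log_2(K_1\cdots K_j)=(d-2)j^2/2+O(j)$, we have

$$|\mathcal Q_j|=\ell_j^{-(d-2)+o(1)},\qquad\ell_{j+1}=\ell_j^{1+o(1)}.\tag{6.1}$$

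Give $\Gamma_b$ the probability measure that assigns equal mass to the members of each $\mathcal Q_j$. These cubes are at mutual distance at least $\ell_j$. A set of diameter $\rho\in[\ell_{j+1},\ell_j)$ therefore has mass at most $|\mathcal Q_j|^{-1}=\rho^{d-2+o(1)}$. The mass distribution principle completes (b).

Suppose that a function $\chi$ as in (c) belongs to $W^{1,\gamma}_{loc}$. In each $Q\in\mathcal Q_{j-1}$ it equals $0$ and $1$ on two sets of volume $\ell_j^d$. Poincaré's inequality yields $\int_Q\|\nabla\chi\|^\gamma\ge c\,\ell_j^d\ell_{j-1}^{-\gamma}$. Summing over $Q$ and using (6.1), we obtain

$$\int_{[0,1]^d}\|\nabla\chi\|^\gamma\ge\ell_j^{2-\gamma+o(1)}\to\infty,$$

a contradiction. □

**Theorem 6.2.** *In each of the following cases there are data and a nonempty open set of feasible perturbations for which every selection of dual solutions is discontinuous on a set of Hausdorff dimension at least $n-2$:*

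(a) *$n\ge3$, for a real-valued $\Phi$ satisfying the hypothesis of Theorem 3.3;*

(b) *$n\ge4$, for both $(D_{FL})$ and $(D_F)$, with $f$ real-valued and strongly convex, $X$ a cube, and one linear constraint;*

(c) *$n\ge5$, for $(D_F)$, with $f=0$ and two convex bodies $G$ and $X$.*

*For these perturbations, no selection in (a) or (b) belongs to $W^{1,\gamma}_{loc}$ for any $\gamma>2$. In (c), the exceptional points of $\tilde G,\tilde X$ form a set of Hausdorff dimension at least $n-4$.*

*Proof.* Take $w$ from Lemma 6.1, choose $M>2\sup\|\nabla^2w\|$, and put

$$\varphi(\xi,r)=\tfrac M2\|\xi\|^2+\max\{0,w(\xi)-r\},\qquad(\xi,r)\in\mathbb R^d\times\mathbb R.$$

Then $\varphi-\frac M4\|\xi\|^2$ is convex. Fix $b\in(0,1)$, and let $\chi=0$ on $O_b^-$ and $\chi=1$ on $O_b^+$. For $\xi\in O_b^-\cup O_b^+$,

$$\nabla\varphi(\xi,b)=(M\xi,-\chi(\xi)).$$

Every extension of $\chi$ is discontinuous at each point of $\Gamma_b$.

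(a) Let $d=n$ and $\Phi=\varphi$. By (3.1), $S(M\xi,b)=\{-\chi(\xi)\}$ for $\xi\in O_b^-\cup O_b^+$. Both assertions follow from Lemma 6.1.

(b) Let $d=n-1$ and take

$$f(\xi,r)=\varphi(\xi,r)+\tfrac12r^2,\qquad g(\xi,r)=r,\qquad G=\{r\le0\},\qquad X=[-3,3]^n.$$

Consider the open set of perturbations that move $X$ by less than $1$ in each coordinate and turn the constraint into $r\le b$ with $b\in(0,1)$. For $\xi\in O_b^-\cup O_b^+$, the point $x=(\xi,b)$ lies in $int\,\tilde X$.

Let $u=(M\xi,b+\mu)$ with $0<\mu<1$, and let $e_n$ be the last unit vector. By (3.1), (4.1) and (5.1), the unique dual solutions are

$$q=\mu+\chi(\xi),\quad p=-qe_n,\qquad\text{and}\qquad p_1=-(\mu+\chi(\xi))e_n,\quad p_2=0.$$

Every selection is thus discontinuous on $M\Gamma_b\times(b,b+1)$, which has dimension at least $d-1=n-2$. A $W^{1,\gamma}_{loc}$ selection would restrict to a $W^{1,\gamma}_{loc}$ function on almost every hyperplane $u_n=b+\mu$. This contradicts Lemma 6.1(c).

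(c) Let $d=n-2$ and use coordinates $(\xi,r,\eta)$. For a sufficiently large $\rho$ put

$$X=epi\,\varphi\cap[-\rho,\rho]^n,\qquad G=\{r\le0\}\cap[-\rho,\rho]^n.$$

Only the relative translation matters, so take $y_2=0$. Let $y_1$ have $r$-coordinate $b\in(0,1)$ and all other coordinates in $(-1,1)$. Denote by $e$ the unit vector in the $r$-direction. At $x=(\xi,b,\varphi(\xi,b))$ with $\xi\in O_b^-\cup O_b^+$, we have

$$N_{\tilde G}(x)=\mathbb R_+e,\qquad N_X(x)=\mathbb R_+(M\xi,-\chi(\xi),-1).$$

For $u=(\tau M\xi,\mu,-\tau)$ with $\tau,\mu\in(0,1)$, condition (5.1) has a unique solution, and in it

$$p_1=-(\mu+\tau\chi(\xi))e.$$

Every selection is therefore discontinuous on a diffeomorphic image of $\Gamma_b\times(0,1)^2$, which has dimension at least $d=n-2$.

Finally, let $\xi\in\Gamma_b$. Passing to limits shows that $N_X(x)$ contains both $(M\xi,0,-1)$ and $(M\xi,-1,-1)$. Their difference is $e\in N_{\tilde G}(x)$, so $x$ is exceptional. These points form a set of dimension at least $d-2=n-4$. □

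*Remark 6.3.* The obstruction occurs in the Farkas-type results themselves, with a real-valued $h$. Fix a perturbation from (b) or (c), and let $C$ be its feasible set. Let $h$ be the infimal convolution of $f+\delta_C$ with $\lambda\|\cdot\|$. Then $h\le f$ on $C$, and $h^*(u)=(f+\delta_C)^*(u)$ for $\|u\|\le\lambda$. For such $u$, weak duality forces every certificate in statement (ii) of Theorem 4.1 or 5.2 to be a dual solution. For large $\lambda$, every family of certificates for $h$ consequently has the discontinuities found above.

## 7. Conclusion

For closed convex data with a compact ground set and almost every feasible perturbation, the certificates of Boţ and Wanka can be chosen independently of $h$ and continuous outside a thin set. They can be chosen continuous everywhere if $n\le3$, and in the Fenchel case with real-valued differentiable $f$ if $n\le4$. Theorem 6.2 shows that these bounds, the Hausdorff exponent $n-2$, and the Sobolev exponent $2$ for strongly convex objectives are optimal. Together with Theorem 5.1, it also shows that translations suffice in Schneider's theorem precisely up to dimension four.
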